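# The Tracy–Widom denominator of the tacnode gap probabilities: two lower bounds and an evaluation by quartic oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertola and Cafasso wrote the gap probabilities of the symmetric tacnode process with overlap $\sigma$ as a ratio of two Fredholm determinants with Airy kernels. We prove two lower bounds for this formula, at any single time and for a generic interval. First, every representation as a ratio of entire functions of $\sigma$ has a denominator divisible by the Tracy–Widom distribution. Second, as $\sigma\to-\infty$, a relative error of order $|\sigma|^{3/4}\exp(-\frac{4\sqrt2}{3}|\sigma|^{3/2})$ in the Airy blocks makes the ratio infinite. We then represent the extended kernel with neither the Airy resolvent nor a Painlevé transcendent, by a geometrically convergent series built from an inverted quartic oscillator. At the time of tangency, for gaps inside $[-|\sigma|,|\sigma|]$, this operator has to be known to only $O(\log|\sigma|)$ digits for a fixed absolute accuracy. For the kernel, a gain persists at times $o(|\sigma|^{1/2})$. We also express the eigenvalues of the Airy kernel exactly through two quartic oscillators.

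## 1. Introduction

When two large groups of non-intersecting Brownian bridges touch at one point of space-time, the paths near that point are described by the tacnode process. We consider the symmetric case, whose only parameter is the overlap $\sigma$. The groups separate as $\sigma\to+\infty$ and are pressed together as $\sigma\to-\infty$. The kernel was found in [AFvM, DKZ, Joh], the different expressions were identified in [AJvM, Del], and further ones appear in [FV, LW]. Every expression known to us contains either the resolvent of the Airy kernel or a Riemann–Hilbert problem for the Hastings–McLeod solution of Painlevé II.

Bertola and Cafasso [BC] traded the resolvent for a denominator. For the probability that a bounded set $I$ contains no particle they obtained
$$F_{\rm tac}(I,\tau;\sigma)=\frac{\det(1-\mathbb H_I)}{F_2(\tilde\sigma)},\qquad \tilde\sigma=2^{2/3}\sigma. \tag{1.1}$$
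Here $F_2$ is the Tracy–Widom distribution and $\mathbb H$ is a block kernel made of Airy functions and exponentials. They evaluated (1.1) by the method of [Bor], and reported that their implementation became unstable beyond $\sigma=-9$. Later work on the gap probabilities [Gir, YZ, Xu] starts from (1.1) or from the Riemann–Hilbert problem.

Our aim is to see how far (1.1) can be improved. Theorem 2.2 gives two obstructions for a generic interval. The denominator cannot be reduced as long as the kernels are entire in $\sigma$. Moreover, the Airy blocks in (1.1) must be known to about $0.82\,|\sigma|^{3/2}$ decimal digits as $\sigma\to-\infty$.

We then construct a different formula. Let $E_0<E_1<\dots$ be the radial eigenvalues of $-\Delta+\frac14|\mathbf x|^4+\sigma|\mathbf x|^2$ in the plane. Let $\varphi_j^\pm$ be the Fourier transforms of the normalized even and odd solutions of
$$-f''(p)-(p^2+\sigma)^2f(p)=E_jf(p). \tag{1.2}$$
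Theorem 3.1 states that, apart from its Gaussian term, the extended tacnode kernel is
$$K(\tau_1,x;\tau_2,y)=\sum_{j\ge0}\sum_\pm\big(e^{\tau_1\partial^2}\varphi_j^\pm\big)(x)\,\big(e^{-\tau_2\partial^2}\varphi_j^\pm\big)(y). \tag{1.3}$$
The levels $E_j$ are separated from the rest of the spectrum of a self-adjoint realization of (1.2), uniformly in $\sigma$. As a result, for $|x|,|y|\le|\sigma|$ and $\tau_i=o(|\sigma|^{1/2})$, a fixed absolute accuracy in $K$ requires only $O(\log|\sigma|+(|\tau_1|+|\tau_2|)|\sigma|)$ digits of this operator. At time $0$ the same holds for the gap probabilities.

Several ingredients have predecessors.

- The differential operator commuting with the Airy kernel is due to Tracy and Widom [TW], and was used numerically in [SS].
- Spectral equivalences between stable and inverted quartic oscillators go back to [BG]. Reflectionless energies of the inverted oscillator are discussed in [ABB], and Airy-type operators commuting with quartic oscillators in [Gan].
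- Our self-adjoint realization is modelled on that of Connes and Moscovici [CM] for the prolate operator. Our passage to the imaginary axis has a counterpart in [RRT].
- The free-fermion form of the Gross–Witten–Wadia model [SLMS], together with the integral transform of [LW], makes an operator like (1.2) plausible. We use neither result.

The paper is arranged as follows.

- In Section 2 we evaluate the denominator of (1.1) through two oscillators and prove the lower bounds.
- In Section 3 we prove (1.3), the spectral gap and the stability estimate.
- The appendix contains two estimates on Airy integrals.

## 2. Evaluation of the Tracy–Widom denominator

Put $h(z)=z^3/3-\sigma z$ and
$$\begin{aligned}t(w)&=2^{-1/3}\mathrm{Ai}\big(2^{-1/3}(2\sigma+w)\big)=\frac1{2\pi i}\int e^{2h(z)-zw}\,dz,\\ a_\tau(w)&=e^{\tau w+2\tau^3/3}\mathrm{Ai}(w+\tau^2)=\frac1{2\pi i}\int e^{z^3/3+\tau z^2-zw}\,dz.\end{aligned}\tag{2.1}$$
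The contour is any upward vertical line with $\operatorname{Re}z>\max(0,-\operatorname{Re}\tau)$. For $g\in L^2(\mathbb R_+)$ define
$$Tg(v)=\int_0^\infty t(u+v)g(u)\,du,\qquad U_\tau g(x)=\int_0^\infty a_\tau(\sigma+x+u)g(u)\,du,$$
and set $V_\tau g(x)=U_\tau g(-x)$ and $S^\pm_\tau=U_\tau\pm V_\tau$.

The operator $T$ on $L^2(\mathbb R_+)$ is trace class and entire in $\sigma$. For real $\sigma$, a shift and a dilation turn $T^2$ into the Airy kernel on $[\tilde\sigma,\infty)$, so $F_2(\tilde\sigma)=\det(1-T^2)$. The same change of variable puts the tacnode kernel in the following form.

**Definition 2.1** ([AJvM], formula (19); [BC], Definition 3.1). The extended tacnode kernel is
$$\mathbb K^{\rm tac}(\tau_1,x;\tau_2,y)=K(\tau_1,x;\tau_2,y)-\mathbf 1_{\tau_1>\tau_2}\frac{e^{-(x-y)^2/(4(\tau_1-\tau_2))}}{\sqrt{4\pi(\tau_1-\tau_2)}},$$
where $K$ is the kernel of
$$V_{\tau_1}V_{-\tau_2}^{\mathsf T}+(U_{\tau_1}-V_{\tau_1}T)(1-T^2)^{-1}(U_{-\tau_2}-V_{-\tau_2}T)^{\mathsf T}.$$
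The gap probabilities are $F_{\rm tac}=\det(1-\mathbb K^{\rm tac}|_I)$.

Expanding the products gives
$$K=\frac12\sum_\pm S^\pm_{\tau_1}(1\pm T)^{-1}(S^\pm_{-\tau_2})^{\mathsf T}. \tag{2.2}$$
At one time, (1.1) reads
$$F_{\rm tac}(I,\tau;\sigma)=\frac1{\det(1-T^2)}\det\begin{bmatrix}1&T&-V_{-\tau}^{\mathsf T}\\ T&1&-U_{-\tau}^{\mathsf T}\\ -V_\tau&-U_\tau&1\end{bmatrix}_{L^2(\mathbb R_+)\oplus L^2(\mathbb R_+)\oplus L^2(I)}. \tag{2.3}$$

### 2.1 From two oscillators to the Tracy–Widom distribution

For $\sigma\in\mathbb C$ consider
$$L=-2\partial_u u\partial_u+u^2+2\sigma u\quad\text{on }\mathbb R_+,\qquad Q=-\partial_y^2+(y^2-\sigma)^2\quad\text{on }\mathbb R.$$

Up to a factor, $L\psi=E\psi$ has one solution analytic at $0$. It is entire and $\psi(0)\neq0$. We call it an eigenfunction if it lies in $L^2(\mathbb R_+)$. In that case it decays like $e^{-cu^{3/2}}$, together with its derivatives.

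The substitution $u=|\mathbf x|^2/2$ identifies $L$ with the radial oscillator of the introduction. Hence, for real $\sigma$, there is an orthonormal basis of real eigenfunctions $\psi_j$ with eigenvalues $E_j$. Let $\varepsilon_0$ be the lowest eigenvalue of $Q$. Comparing each operator with the minimum of its potential gives
$$-\varepsilon_0<\mu<E_0,\qquad \mu:=-\min(\sigma,0)^2. \tag{2.4}$$

By [Sib], the equation
$$Y''=\big((y^2-\sigma)^2+E\big)Y \tag{2.5}$$
has a unique solution with $Y\sim y^{-1}e^{-h(y)}$ and $Y'\sim-ye^{-h(y)}$ as $y\to+\infty$. Set
$$D(E)=-Y(0)Y'(0).$$
This is the spectral determinant of $Q$. It vanishes exactly when $Y$ is even or odd, that is, when $-E$ is an eigenvalue of $Q$.

**Theorem 2.1.** *Let $\sigma\in\mathbb C$.*

1. *If $\psi$ is an eigenfunction of $L$ with eigenvalue $E$, then $T\psi=\lambda\psi$ with $\lambda^2(1+D(E))=1$.*
2. *$F_2(\tilde\sigma)=0$ if and only if $L$ and $-Q$ have a common eigenvalue.*
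3. *If $\sigma$ is real and $T\psi_j=\lambda_j\psi_j$, then $1>\lambda_0^2>\lambda_1^2>\dots$, and*
$$\lambda_j^2=\frac1{1+D(E_j)},\qquad F_2(\tilde\sigma)=\prod_{j\ge0}\frac{D(E_j)}{1+D(E_j)}.$$

**Proof.** (1) Since $2t''(w)=(2\sigma+w)t(w)$, we have
$$L_u\,t(u+v)=-2t'(u+v)-uv\,t(u+v),$$
which is symmetric in $u$ and $v$. Integration by parts produces no term at $0$, so $LT=TL$ on smooth, rapidly decreasing functions. This is the commutation found in [TW]. Thus $T\psi$ is an entire solution of the equation for $\psi$, and $T\psi=\lambda\psi$.

Normalize $\psi(0)=1$ and introduce the entire functions
$$G(y)=\int_0^\infty e^{-yu}\psi(u)\,du,\qquad Z(y)=e^{h(y)}G(y). \tag{2.6}$$
From $Le^{-yu}=(u^2-2h'(y)u+h''(y))e^{-yu}$ we get $G''+2h'G'+h''G=EG$. This says that $Z$ solves (2.5). As $y\to+\infty$ we have $G=y^{-1}+O(y^{-2})$ and $G'=O(y^{-2})$, so
$$YZ'-Y'Z=2. \tag{2.7}$$

By (2.1),
$$\lambda\psi(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{2h(z)-zv}G(z)\,dz. \tag{2.8}$$
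Multiply by $e^{yv}$ with $\operatorname{Re}y<1$ and integrate over $v>0$. Then continue the result to $\operatorname{Re}y>1$, which picks up the residue at $z=y$:
$$\lambda G(-y)=e^{2h(y)}G(y)+\frac1{2\pi i}\int_{\operatorname{Re}z=1}\frac{e^{2h(z)}G(z)}{z-y}\,dz.$$
The integrand has Gaussian decay. By (2.8) at $v=0$, the last term is $-\lambda/y+O(y^{-2})$ as $y\to+\infty$.

The function $h$ is odd, and $Z(-y)$ also solves (2.5). Multiplying by $e^{-h(y)}$ therefore gives
$$Z(y)-\lambda Z(-y)=\lambda Y(y).$$
In particular $\lambda\ne0$, and
$$\lambda Y(0)=(1-\lambda)Z(0),\qquad \lambda Y'(0)=(1+\lambda)Z'(0).$$
Substituting these in (2.7) yields
$$Z(0)Z'(0)=-1. \tag{2.9}$$
Multiplying them then yields $\lambda^2D(E)=1-\lambda^2$.

(2) A common eigenvalue gives $\lambda^2=1$ by (1). Conversely, suppose $F_2(\tilde\sigma)=0$. Then $\ker(1-T^2)$ is a nonzero finite-dimensional space of entire functions that decrease rapidly on $\mathbb R_+$ with all derivatives. It is invariant under $L$, so it contains an eigenfunction. For this eigenfunction $D(E)=0$, by (1).

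(3) It remains to show that $D$ is positive and increasing on $(\mu,\infty)$. There the coefficient in (2.5) is positive, so $Y>0>Y'$ on $[0,\infty)$. If $E'>E>\mu$, then
$$Y_EY_{E'}'-Y_E'Y_{E'}=-(E'-E)\int_y^\infty Y_EY_{E'}<0,$$
so $Y_{E'}/Y_E$ decreases to $1$. Hence both $Y(0)$ and $-Y'(0)/Y(0)$ increase with $E$, and so does $D$. **Q.E.D.**

**Remark 2.1.** The zeros of $F_2$ are the poles of the Hastings–McLeod solution. Part (2) is an instance of the known link between poles of Painlevé II transcendents and quartic oscillators [IN].

### 2.2 From the denominator to the lower bounds

We use two published results.

First, $(\log F_2)''=-q^2$, where $q$ is the Hastings–McLeod solution [TW]. As a transcendental solution of Painlevé II, $q$ has infinitely many poles, all simple with residue $\pm1$ [GLS]. So $F_2$ has infinitely many complex zeros, and all of them are simple.

Second, the largest eigenvalue of the Airy kernel satisfies
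$$1-\lambda_0^2\sim2^{11/4}\sqrt\pi\,|\sigma|^{3/4}e^{-\frac{4\sqrt2}3|\sigma|^{3/2}},\qquad\sigma\to-\infty. \tag{2.10}$$
This was predicted in [TW] and proved in [Bot].

Let $R(\delta)$ be the right side of (2.3) with $T$ replaced everywhere by $(1+\delta)T$. It is the value of the ratio when the entries $\mathrm{Ai}(x+y)$ in [BC] carry the relative error $\delta$. Taking a Schur complement shows that $R(\delta)=\det(1-K_\delta|_I)$, where $K_\delta$ is (2.2) with the same replacement.

**Theorem 2.2.** *Fix $\tau,a\in\mathbb R$ and let $I=[a,b]$.*

1. *For all but countably many $b>a$, the function $\sigma\mapsto F_{\rm tac}(I,\tau;\sigma)$ extends meromorphically to $\mathbb C$, and its poles are exactly the zeros of $F_2(\tilde\sigma)$. If it equals $N_1/N_2$ with $N_1,N_2$ entire, then $N_2(\sigma)/F_2(\tilde\sigma)$ is entire. In particular, it is not the Fredholm determinant of any trace class operator that is entire in $\sigma$.*
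2. *Let $\sigma$ be real. For all $b>a$ outside a discrete set, $R(\delta)$ has a pole at*
$$\delta_0=\sqrt{1+D(E_0)}-1.$$
*As $\sigma\to-\infty$,*
$$\delta_0\sim2^{7/4}\sqrt\pi\,|\sigma|^{3/4}e^{-\frac{4\sqrt2}3|\sigma|^{3/2}}.$$

At $\sigma=-9$ the last expression is about $2.4\times10^{-21}$. Both parts require that the numerator does not cancel the zero of the denominator, and the following lemma shows this.

**Lemma 2.1.** *Let*
$$J_z(x,y)=\frac{\phi(x)\tilde\phi(y)}{z-z_0}+M_z(x,y),$$
*where $\phi,\tilde\phi$ are nonzero entire functions and $M$ is holomorphic for $z$ near $z_0$ and $(x,y)\in\mathbb C^2$. Then $\det(1-J_z|_{[a,b]})$ has at most a simple pole at $z_0$. The pole is present for all $b>a$ outside a discrete set.*

**Proof.** A determinant is affine in the coefficient of a rank-one term. Hence
$$\det(1-J_z)=\det(1-M_z)-\frac{\rho(z,b)}{z-z_0},$$
where $\rho=\det(1-M_z)-\det(1-M_z-\phi\otimes\tilde\phi)$. Mapping $[a,b]$ onto $[0,1]$ shows that $\rho$ is holomorphic in $z$ and entire in $b$.

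As $b\downarrow a$ the resolvent kernel of $M_{z_0}$ stays bounded, so
$$\rho(z_0,b)=(1+o(1))\left[\int_a^b\phi\tilde\phi+O\Big(\int_a^b|\phi|\int_a^b|\tilde\phi|\Big)\right].$$
Let $\phi\tilde\phi$ vanish at $a$ to order $k\ge0$. The first integral has exact order $(b-a)^{k+1}$, and the error is $O((b-a)^{k+2})$. Thus $\rho(z_0,\cdot)\not\equiv0$. **Q.E.D.**

**Proof of Theorem 2.2.** We first check that $S_\tau^\pm\psi\not\equiv0$ for every $\sigma\in\mathbb C$, every $\tau$ and every eigenfunction $\psi$ of $L$.

The function $S^\pm_\tau\psi(x)$ is entire in $(\tau,x)$ and solves the heat equation. If it vanished at one time, it would vanish at $\tau=0$. Then $U_0\psi$ would be even or odd, and so would decay faster than any exponential at both ends of $\mathbb R$. The function $\int e^{yx}U_0\psi(x)\,dx$ would be entire, and even or odd. For $y>0$ it equals $Z(y)$, because $\int e^{yx}\mathrm{Ai}(x+w)\,dx=e^{y^3/3-yw}$. This contradicts (2.9).

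(1) The kernel (2.2) is holomorphic away from the zeros of $F_2(\tilde\sigma)$. Let $\sigma_0$ be such a zero. Since it is simple, exactly one of $\det(1\pm T)$ vanishes there, to first order. The corresponding null space is one-dimensional, so it is spanned by an eigenfunction $\psi$ of $L$.

The inverse $(1\pm T)^{-1}$ has a simple pole at $\sigma_0$. Its residue has range in this null space and has a symmetric kernel, so it is a nonzero multiple of $\psi\otimes\psi$. Lemma 2.1 applies, with $\phi,\tilde\phi$ proportional to $S^\pm_\tau\psi$ and $S^\pm_{-\tau}\psi$. Each of the countably many zeros excludes a discrete set of $b$. The other assertions follow at once.

(2) By Theorem 2.1, $\delta_0=|\lambda_0|^{-1}-1$. At $\delta=\delta_0$ exactly one of the operators $1\pm(1+\delta)T$ is singular, and its null space is spanned by $\psi_0$. Apply Lemma 2.1 with $z=\delta$. The asymptotics follows from (2.10). **Q.E.D.**

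## 3. Gap probabilities of the tacnode process without the Airy resolvent

From now on $\sigma$ is real, and $C,c$ denote positive absolute constants. We write
$$\theta(p)=\frac{p^3}3+\sigma p,\qquad \mathcal Ff(x)=\frac1{\sqrt{2\pi}}\int e^{ipx}f(p)\,dp.$$

**Definition 3.1.** Let $f_j^+$ be a real even solution of (1.2) and $f_j^-$ a purely imaginary odd one, both of norm one in $L^2(\mathbb R)$. Put
$$\varphi_j^\pm=\mathcal Ff_j^\pm,\qquad\varphi_j^\pm(\tau,x)=\sum_{k\ge0}\frac{\tau^k}{k!}\,\partial_x^{2k}\varphi_j^\pm(x).$$
Greek indices stand for pairs $(j,\pm)$.

**Theorem 3.1.** *These functions exist and are entire in $(\tau,x)$, and the $\varphi_\alpha$ are orthonormal in $L^2(\mathbb R)$. For all real times and positions,*
$$K(\tau_1,x;\tau_2,y)=\sum_\alpha\varphi_\alpha(\tau_1,x)\,\varphi_\alpha(-\tau_2,y). \tag{3.1}$$
*If $r\ge1$, $|\sigma|,|x|\le r^2$ and $|\tau|\le r$, then*
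$$|\varphi_j^\pm(\tau,x)|\le e^{-cj}\qquad\text{for }j\ge Cr^3. \tag{3.2}$$
*In particular, for every bounded Borel set $I$,*
$$F_{\rm tac}(I,\tau;\sigma)=\det\Big[\delta_{\alpha\beta}-\int_I\varphi_\alpha(-\tau,x)\varphi_\beta(\tau,x)\,dx\Big]_{\alpha,\beta}. \tag{3.3}$$

**Proof.** The Fourier representation of the Airy function gives, on $L^2(\mathbb R_+)$,
$$U_0=\mathcal Fe^{i\theta}\mathcal F,\qquad V_0=\mathcal Fe^{-i\theta}\mathcal F^{-1}. \tag{3.4}$$
Both are isometries. The product $V_0^*U_0$ is the compression of $\mathcal Fe^{2i\theta}\mathcal F$ to $\mathbb R_+$, which is $T$. Therefore
$$(S_0^\pm)^*S_0^\pm=2(1\pm T),\qquad (S_0^+)^*S_0^-=0.$$
So the functions $S_0^\pm\psi_j$ are mutually orthogonal, with squared norms $2(1\pm\lambda_j)>0$.

Let $Z_j$ be built from $\psi_j$ as in (2.6). By (3.4),
$$\sqrt{2\pi}\,\big(\mathcal F^{-1}S_0^\pm\psi_j\big)(p)=Z_j(-ip)\pm Z_j(ip).$$
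The substitution $y=\pm ip$ turns (2.5) into (1.2). The right side is thus a real even, respectively imaginary odd, solution of (1.2). Up to an irrelevant sign, it follows that
$$\varphi_j^\pm(\tau,x)=\frac{S_\tau^\pm\psi_j(x)}{\sqrt{2(1\pm\lambda_j)}}. \tag{3.5}$$
This holds first at $\tau=0$. It then holds for all $\tau$, since the right side is an entire solution of the heat equation.

Expanding (2.2) in the basis $\psi_j$ gives (3.1). The bound (3.2) follows from (3.5) and Lemma A.1. By (3.2), the series (3.1) factors the one-time kernel on $I$ into two Hilbert–Schmidt operators through $\ell^2$. Exchanging the factors gives (3.3). **Q.E.D.**

**Remark 3.1.** The threshold $\delta_0$ is sharp for the kernel at time $0$. There $K_\delta$ is diagonal in the orthonormal system $\varphi_j^\pm$, with entries $(1\pm\lambda_j)/(1\pm(1+\delta)\lambda_j)$. Hence $\|K_\delta-K_0\|\le|\delta|/(\delta_0-|\delta|)$ for $|\delta|<\delta_0$.

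The small quantities $1\pm\lambda_j$ occur in (3.5), but not in Definition 3.1. The next two subsections show that they do not reappear as a sensitivity of the new eigenvalue problem.

### 3.1 From the oscillators to a uniform spectral gap

Let $\widehat H=-\partial_p^2-(p^2+\sigma)^2$. By Theorem 3.1, all solutions of (1.2) are square integrable, so both ends of $\mathbb R$ are in the limit-circle case. On the maximal domain put
$$[f,g]=\big(f\bar g'-f'\bar g\big)\Big|_{-\infty}^{+\infty},\qquad e_+(p)=\frac{e^{i\theta(p)}}{p+i},\qquad e_-(p)=e_+(-p).$$
The functions $e_\pm$ belong to the maximal domain, because
$$\widehat He_+=e^{i\theta}\Big(\frac{2i(\sigma-ip)}{(p+i)^2}-\frac2{(p+i)^3}\Big).$$

For $f,g\in\{e_+,e_-\}$, the matrix of the expressions $f\bar g'-f'\bar g$ tends to $\operatorname{diag}(-2i,2i)$ at both ends. So all brackets between $e_+$ and $e_-$ vanish, and the two functions are independent modulo the minimal domain. These are the hypotheses of the Glazman–Krein–Naimark theorem [Nai]. It states that the conditions
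$$[f,e_+]=[f,e_-]=0$$
then define a self-adjoint operator. Its resolvent is compact, since both ends are limit-circle.

We keep the name $\widehat H$ for this operator and set $H=\mathcal F\widehat H\mathcal F^{-1}$. As a differential expression,
$$H=x^2-(\partial_x^2-\sigma)^2.$$

**Theorem 3.2.** *The kernel $K(0,x;0,y)$ is that of the spectral projection $P=\mathbf 1_{(\mu,\infty)}(H)$. The interval $(-\varepsilon_0,E_0)$ contains no spectrum of $H$, and for every real $\sigma$ its length satisfies*
$$\gamma:=E_0+\varepsilon_0\ge\max\big(3\cdot2^{-2/3},\,|\sigma|^{1/2}\big). \tag{3.6}$$

**Proof.** Integration by parts in (2.6) gives
$$Z_j(-ip)=i\psi_j(0)e_+(p)+e^{i\theta(p)}w(p),\qquad w,w'=O(p^{-2})\quad\text{as }p\to\pm\infty.$$
The last term has zero bracket with $e_\pm$. So $Z_j(-ip)$ lies in the domain of $\widehat H$, and by symmetry so does $Z_j(ip)$. Hence $H\varphi_j^\pm=E_j\varphi_j^\pm$.

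By (3.1), $K(0,\cdot\,;0,\cdot)$ is the orthogonal projection onto the closed span $\mathcal M$ of these eigenfunctions. This span contains the ranges of $U_0$ and $V_0$.

The complement $\mathcal M^\perp$ is also spanned by eigenfunctions. Let $\mathcal Ff$ be one of them, with eigenvalue $E$. By (3.4), $e^{i\theta}f$ lies in the Hardy space $H^2$ of the upper half-plane, and $e^{-i\theta}f$ in that of the lower one.

The function $f$ is entire, as it solves $\widehat Hf=Ef$. By Schwarz reflection, the two Hardy functions coincide with the entire functions $e^{\pm i\theta}f$ in their half-planes. They are bounded away from the real axis, and $i\theta(iy)=h(y)$. Therefore
$$f(iy)=O\big(e^{-h(|y|)}\big)\qquad\text{as }y\to\pm\infty.$$
Thus $y\mapsto f(iy)$ is an eigenfunction of $Q$ with eigenvalue $-E$, and $E\le-\varepsilon_0$. Together with (2.4), this proves everything except (3.6).

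Let $\psi$ and $\Phi$ be the normalized ground states of $L$ and $Q$. Let $\mathbb E$ denote the average against $|\psi(u)\Phi(y)|^2$, and put $\xi=\mathbb E\,u$ and $\zeta=\mathbb E\,y^2$. Since
$$u^2+2\sigma u+(y^2-\sigma)^2=2uy^2+(\sigma+u-y^2)^2,$$
we have
$$\int\bar\psi L\psi+\int\bar\Phi Q\Phi=2\int u|\psi'|^2+\int|\Phi'|^2+2\xi\zeta+\mathbb E(\sigma+u-y^2)^2. \tag{3.7}$$

Apply the Cauchy–Schwarz inequality to $1=-2\operatorname{Re}\int u\bar\psi\psi'$ and to $1=-2\operatorname{Re}\int y\bar\Phi\Phi'$. The first three terms on the right of (3.7) then add up to at least
$$\Lambda=\frac1{2\xi}+\frac1{4\zeta}+2\xi\zeta.$$
The inequality of the means gives $\Lambda\ge3\cdot2^{-2/3}$, and also
$$\Lambda\ge\max\big(\sqrt{2\xi},\,2\sqrt\zeta\big)\ge\sqrt{2|\xi-\zeta|}.$$
With $d=\sigma+\xi-\zeta$, identity (3.7) yields $\gamma\ge\Lambda+d^2$. If $|d|\le|\sigma|/2$, then $\Lambda\ge|\sigma|^{1/2}$. Otherwise $\gamma\ge1+\sigma^2/4\ge|\sigma|^{1/2}$. **Q.E.D.**

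**Remark 3.2.** At a complex zero of $F_2(\tilde\sigma)$, apply (3.7) to the eigenfunctions given by Theorem 2.1(2). The left side is zero, and taking real parts gives $(\operatorname{Im}\sigma)^2\ge3\cdot2^{-2/3}$. So the poles in Theorem 2.2(1) stay away from the real axis. This strip complements the pole-free sectors of [HXZ].

### 3.2 From the spectral gap to a stable evaluation

We now perturb $H$, as we perturbed the Airy blocks in Section 2.2. Let $W$ be any bounded self-adjoint operator with $\|W\|\le\delta\le\frac12$. Let $P_W$ be the spectral projection of $H+W$ onto $(\frac12(E_0-\varepsilon_0),\infty)$.

The heat flow needs a frequency cutoff. For $r\ge1$, let $B_\tau$ be the Fourier multiplier with symbol $e^{-\tau p^2}\eta(p)$, where
$$\eta(p)=\sqrt{\frac r\pi}\int_{-Ar}^{Ar}e^{-r(p-s)^2}ds$$
and $A$ is a sufficiently large absolute constant.

**Theorem 3.3.** *Let $r\ge1$ and $|\sigma|\le r^2$.*

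1. *If $|x|,|y|\le r^2$ and $|\tau_1|,|\tau_2|\le r/16$, then*
$$\big|K(\tau_1,x;\tau_2,y)-(B_{\tau_1}P_WB_{-\tau_2})(x,y)\big|\le e^{-r^3}+Cr\,e^{C(|\tau_1|+|\tau_2|)r^2}\,\delta.$$
2. *For every Borel set $I\subset[-r^2,r^2]$,*
$$\big|F_{\rm tac}(I,0;\sigma)-\det(1-B_0P_WB_0|_I)\big|\le e^{-r^3}+Cr^3\delta.$$

For $\sigma\le-1$ and $r=|\sigma|^{1/2}$, the error in (2) is at most $e^{-|\sigma|^{3/2}}+C|\sigma|^{3/2}\delta$. By contrast, the ratio (1.1) is generically infinite at the exponentially small value $\delta=\delta_0$.

**Proof.** *The projection.* We use the argument of Davis and Kahan [DK]. The operator $H+W$ has no spectrum in $(-\varepsilon_0+\delta,E_0-\delta)$. So the function
$$s\mapsto\big[(1-P_W)e^{s(H+W)}\big]\big[e^{-sH}P\big],\qquad s\ge0,$$
tends to zero, and its derivative has norm at most $\delta e^{-s(\gamma-\delta)}$. Integrating gives $\|(1-P_W)P\|\le\delta/(\gamma-\delta)$. The same bound holds for $P_W(1-P)$. By (3.6),
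$$\|P_W-P\|\le2\delta. \tag{3.8}$$

*The cutoff.* Let $|x|\le r^2$ and $|\tau|\le r/16$, and let $b_{\tau,x}=B_\tau(x,\cdot)$. On the real line $0\le\eta\le1$, and $\eta(p)\le e^{-rp^2/4}$ for $|p|\ge2Ar$. Plancherel's formula gives
$$\|b_{\tau,x}\|\le C\sqrt{Ar}\,e^{4A^2|\tau|r^2}\le C\sqrt{Ar}\,e^{A^2r^3/4}. \tag{3.9}$$

Put $k_{\tau,x}=\sum_\alpha\varphi_\alpha(\tau,x)\varphi_\alpha\in\mathcal M$. By (3.1), $K(\tau_1,x;\tau_2,y)=\langle k_{\tau_1,x},k_{-\tau_2,y}\rangle$. By (3.5), a finite combination $f$ of the $\varphi_\alpha$ has the form $U_0g_1+V_0g_2$, with
$$\langle k_{\tau,x},f\rangle=U_\tau g_1(x)+V_\tau g_2(x),\qquad\|f\|^2\ge(1-|\lambda_0|)\big(\|g_1\|^2+\|g_2\|^2\big).$$

The norm of the Airy kernel on $[\tilde\sigma,\infty)$ decreases with $\sigma$. So (2.10) implies $1-|\lambda_0|\ge e^{-Cr^3}$. Applying Lemma A.2 at $x$ and $-x$, we obtain
$$\|k_{\tau,x}-Pb_{\tau,x}\|\le e^{(C-A^2/3)r^3}. \tag{3.10}$$
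The constants $C$ in (3.9) and (3.10) do not depend on $A$.

*Proof of (1).* Since $\frac13>\frac14$, the bounds (3.9) and (3.10) show that, for $A$ large,
$$\big|K(\tau_1,x;\tau_2,y)-\langle b_{\tau_1,x},Pb_{-\tau_2,y}\rangle\big|\le e^{-r^3}.$$
By (3.8), replacing $P$ by $P_W$ costs at most $2\delta\|b_{\tau_1,x}\|\,\|b_{-\tau_2,y}\|$. The first bound in (3.9) completes the proof.

*Proof of (2).* Let $\Pi$ be the restriction to $I$. In the Hilbert–Schmidt norm, (3.9) and (3.10) give
$$\|\Pi B_0\|_2^2\le CAr^3,\qquad\|\Pi P-\Pi B_0P\|_2\le\sqrt2\,r\,e^{(C-A^2/3)r^3}.$$
For $A$ large, these bounds and (3.8) give the trace norm estimate
$$\|\Pi P\Pi-\Pi B_0P_WB_0\Pi\|_1\le e^{-r^3}+Cr^3\delta.$$
Both operators lie between $0$ and $1$. For such trace class operators $X,X'$ one has
$$|\det(1-X)-\det(1-X')|\le\|X-X'\|_1,$$
because the adjugate has norm at most $1$ along the segment from $1-X$ to $1-X'$. **Q.E.D.**

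**Remark 3.3.** Theorem 3.3 measures sensitivity to errors in the operator. It does not count the operations of a particular discretization. It also gives no gain at the Pearcey times $|\tau|\approx\sqrt{|\sigma|/2}$, where the instability in [BC] was observed, although Theorems 2.2 and 3.1 hold there. We do not know whether a formula of this kind achieves logarithmic precision in that regime.

## Appendix A. Two estimates on Airy integrals

**Lemma A.1.** *Let $r\ge1$, $|\sigma|,|x|\le r^2$, $|\tau|\le r$ and $j\ge Cr^3$. Then $|U_\tau\psi_j(x)|\le e^{-cj}$ and $|\lambda_j|\le e^{-cj}\le\frac12$.*

**Proof.** Let $m\ge r^3$ be an integer, put $k=m^{1/3}$, and let $g(w)=a_\tau(\sigma+x+w)$. Taking $\operatorname{Re}z=3k$ in (2.1) gives
$$|g(w)|\le e^{Cm-3ku}\qquad\text{for }u\ge0,\ |w-u|\le k^2.$$

Apply $L$ a total of $m$ times, reducing the radius of the disc by $1/k$ each time. By Cauchy's inequalities, each step multiplies the bound by at most
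$$4k^2(u+k^2)+2k+(u+k^2)^2+2k^2(u+k^2)\le9(u+k^2)^2.$$
Since $(u+k^2)^{2m}\le m^{4m/3}e^{2ku}$, we get $|L^mg(u)|\le(C_1m^{4/3})^me^{-u}$ with $C_1$ absolute. The symmetry of $L$ then gives
$$|E_j|^m\,\Big|\int_0^\infty g\psi_j\Big|\le(C_1m^{4/3})^m.$$

We have $L\ge\frac12L|_{\sigma=0}-2\sigma^2$. Weyl's law at $\sigma=0$ therefore gives $E_j\ge cj^{4/3}$ for $j\ge Cr^3$. Choose $m=\lceil c_1j\rceil$, with $c_1$ so small that $C_1m^{4/3}\le E_j/e$. Enlarging $C$ ensures $m\ge r^3$. This proves the first bound.

The same argument for $g(w)=t(w+v)$, $v\ge0$, gives $|\lambda_j\psi_j(v)|\le e^{-cj-v}$. Taking the $L^2$ norm in $v$ proves the second. **Q.E.D.**

**Lemma A.2.** *Let $r\ge1$, $|\sigma|,|x|\le r^2$, $|\tau|\le r/16$ and $u\ge0$. Then*
$$\big|(U_\tau-B_\tau U_0)(x,u)\big|\le e^{(4-A^2/3)r^3-u}.$$

**Proof.** Use (2.1) and (3.4), and move the contour for $B_\tau U_0$ to $\operatorname{Im}p=r$. The Gaussian decay of $\eta$ allows this. The kernel to be estimated becomes
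$$\frac1{2\pi}\int_{\operatorname{Im}p=r}e^{i\theta(p)+ip(x+u)-\tau p^2}\big(1-\eta(p)\big)\,dp.$$
For $p=\xi+ir$,
$$|1-\eta(p)|\le e^{r^3}\big(1-\eta(\xi)\big)\le\exp\big(r^3-r(Ar-|\xi|)_+^2\big).$$
So the integrand has modulus at most
$$\exp\Big(4r^3-ru-\tfrac78r\xi^2-r(Ar-|\xi|)_+^2\Big).$$
The claim follows from $\frac12\xi^2+(Ar-|\xi|)_+^2\ge A^2r^2/3$ and $\int e^{-3r\xi^2/8}d\xi\le2\pi$. **Q.E.D.**

## References

- [ABB] Z. Ahmed, C. M. Bender, M. V. Berry, *Reflectionless potentials and PT symmetry*, J. Phys. A 38 (2005).
- [AFvM] M. Adler, P. L. Ferrari, P. van Moerbeke, *Nonintersecting random walks in the neighborhood of a symmetric tacnode*, arXiv:1007.1163.
- [AJvM] M. Adler, K. Johansson, P. van Moerbeke, *Double Aztec diamonds and the tacnode process*, arXiv:1112.5532.
- [BC] M. Bertola, M. Cafasso, *The gap probabilities of the tacnode, Pearcey and Airy point processes, their mutual relationship and evaluation*, arXiv:1303.2894.
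- [BG] V. Buslaev, V. Grecchi, *Equivalence of unstable anharmonic oscillators and double wells*, J. Phys. A 26 (1993).
- [Bor] F. Bornemann, *On the numerical evaluation of Fredholm determinants*, Math. Comp. 79 (2010).
- [Bot] T. Bothner, *From gap probabilities in random matrix theory to eigenvalue expansions*, J. Phys. A 49 (2016).
- [CM] A. Connes, H. Moscovici, *The UV prolate spectrum matches the zeros of zeta*, Proc. Natl. Acad. Sci. USA 119 (2022).
- [Del] S. Delvaux, *The tacnode kernel: equality of Riemann–Hilbert and Airy resolvent formulas*, arXiv:1211.4845.
- [DK] C. Davis, W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970).
- [DKZ] S. Delvaux, A. B. J. Kuijlaars, L. Zhang, *Critical behavior of nonintersecting Brownian motions at a tacnode*, Comm. Pure Appl. Math. 64 (2011).
- [FV] P. L. Ferrari, B. Vető, *Non-colliding Brownian bridges and the asymmetric tacnode process*, arXiv:1112.5002.
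- [Gan] O. J. Ganor, *Analysis of quartic potential problems using Fredholm integral operators with Airy functions*, arXiv:2603.02374.
- [Gir] M. Girotti, *Asymptotics of the tacnode process: a transition between the gap probabilities from the tacnode to the Airy process*, Nonlinearity 27 (2014).
- [GLS] V. Gromak, I. Laine, S. Shimomura, *Painlevé Differential Equations in the Complex Plane*, de Gruyter, 2002.
- [HXZ] M. Huang, S.-X. Xu, L. Zhang, *Location of poles for the Hastings–McLeod solution to the second Painlevé equation*, Constr. Approx. 43 (2016).
- [IN] A. Its, V. Novokshenov, *The Isomonodromic Deformation Method in the Theory of Painlevé Equations*, Springer, 1986.
- [Joh] K. Johansson, *Non-colliding Brownian motions and the extended tacnode process*, arXiv:1105.4027.
- [LW] K. Liechty, D. Wang, *Two Lax systems for the Painlevé II equation, and two related kernels in random matrix theory*, arXiv:1601.01603.
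- [Nai] M. A. Naimark, *Linear Differential Operators, Part II*, Ungar, 1968.
- [RRT] J.-P. Ramis, F. Richard-Jung, J. Thomann, note on the spectra of the prolate spheroidal operator, C. R. Math. (2025).
- [Sib] Y. Sibuya, *Global Theory of a Second Order Linear Ordinary Differential Equation with a Polynomial Coefficient*, North-Holland, 1975.
- [SLMS] N. R. Smith, P. Le Doussal, S. N. Majumdar, G. Schehr, *Full counting statistics for interacting trapped fermions*, arXiv:2106.05014.
- [SS] Z. Shen, K. Serkh, *On the evaluation of the eigendecomposition of the Airy integral operator*, Appl. Comput. Harmon. Anal. 57 (2022).
- [TW] C. A. Tracy, H. Widom, *Level-spacing distributions and the Airy kernel*, Comm. Math. Phys. 159 (1994).
- [Xu] T. Xu, *Moment generating function of the tacnode process*, arXiv:2606.17771.
- [YZ] L. Yao, L. Zhang, *On the gap probability of the tacnode process*, arXiv:2307.05622.
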